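# The Price of Pruning: Matching the Geometric Median under Every Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned dataset can be corrupted again by an adversary who has seen it. We ask how much corruption the pruning itself is worth. Its **price** is the least $\varepsilon$ such that, under every attack, each geometric median of the pruned data is an exact geometric median of the full data under the same attack plus at most $\varepsilon$ extra corrupt mass. Uniform sampling of $k$ points has price $O(1/\sqrt k)$. We show that with weights the optimal worst-case price is $\Theta(1/k)$ in every fixed dimension, and is $\sqrt d/k$ up to a factor $O(\sqrt{\log\log k})$ in every dimension $d\le k$. No boundedness, moment or margin assumption is needed. With **equal weights**, the rate $1/k$ holds on the line but is **impossible in the plane**: some datasets force a price of $\Omega(\sqrt{\log k}/k)$, while $O(\log k/k)$ always suffices.

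## 1 Background

Acharya, Dhillon and Sanghavi [1, 2] propose to prune a grossly corrupted dataset by herding towards its geometric median (GM). Their aim is to combine the $O(1/k)$ rate of herding with the breakdown point $1/2$ of the GM.

Their analysis leaves two issues open. First, the constant in the rate depends on a margin and on a bound for the norms of all points, including the corrupt ones. Second, the guarantee concerns only the *mean* of the subset. If the data are split evenly among $-1,0,1$, then $k$ zeros match the GM perfectly, yet they respond to new outliers quite differently from the data.

**Pruning as Corruption:** We ask whether a subset can inherit the entire response of the GM to corruption, at the herding rate. All measures below have finite support. A GM of a positive measure $\xi$ on $\mathbb R^d$ is a minimizer of
$$\Phi_\xi(z)=\int\|z-x\|\,d\xi(x).$$

**Definition 1 (Price of pruning).** Let $\mu$ be the empirical distribution of $\mathcal D=(x_1,\dots,x_n)$, and let $\nu$ be a probability measure on $\mathcal D$. The *price* of $\nu$ is the least $\varepsilon$ with the following property. For every positive measure $\beta$ of mass at most $1$, each GM of $\nu+\beta$ is a GM of $\mu+\beta+\eta$ for some positive measure $\eta$ of mass at most $\varepsilon$.

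The attack $\beta$ may depend on $\nu$, and $\mathcal D$ may already be corrupted.

## 2 Spatial Rank Matching

Put $u(y)=y/\|y\|$. For a signed measure $\xi$ and $z$ outside its support, let
$$R_\xi(z)=\nabla\Phi_\xi(z)=\int u(z-x)\,d\xi(x).$$
For a distribution, this is the *spatial rank function*. It defines the geometric quantiles and determines the distribution [3, 4]. The first-order condition for a GM gives (Lemma 1)
$$\operatorname{price}(\nu)=\sup_{z\notin\mathcal D}\|R_\nu(z)-R_\mu(z)\|. \tag{1}$$
So we must match the whole gradient field of the GM objective.

Call a probability vector $p\in[0,1/k]^n$ a **$(k,s)$-selection** if at most $s$ of its entries are *fractional*, meaning strictly between $0$ and $1/k$. It retains at most $k+s$ points, and $s=0$ gives an ordinary $k$-subset.

> **Rank Matching.** Start from uniform weights. While the number $m$ of fractional weights exceeds $s$:
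> 1. Set $\lambda=\min\{1/k,\,C/m\}$ and take the fractional weights that are at most $\lambda$.
> 2. Find a large subspace of changes to these weights that have little effect on the rank function (Lemma 2).
> 3. Move within it until a constant fraction of them reach $0$ or $\lambda$ (Lemma 5).

Throughout, $C$ and $c_0$ denote positive absolute constants that may change between occurrences, and
$$\Gamma(k)=\sqrt{d\,\log\big(2+\min\{d,\log k\}\big)}.$$

**Theorem 1.** *For all $0\le s\le k\le n$ with $k\ge1$, every dataset of $n$ points in $\mathbb R^d$ has a $(k,s)$-selection of price at most*
$$C\,\frac{\Gamma(k)}{k}\,\log\Big(2+\frac{k}{s+1}\Big).$$

In particular, for $k\ge2$, a $(\lfloor k/2\rfloor,\lfloor k/2\rfloor)$-selection gives at most $k$ points, with weights at most $3/k$ and price $O(\Gamma(k)/k)$.

**Theorem 2.** *(a) For all $d,k$ there is a dataset in $\mathbb R^d$ on which every probability measure supported on at most $k$ data points has price at least $c_0\sqrt{\min\{d,k\}}/k$.*

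*(b) If $k\ge C(s+1)$, there are $2k$ points in the plane for which every $(k,s)$-selection has price at least $\frac{c_0}{k}\sqrt{\log\frac{k}{s+1}}$.*

Thus the herding rate is attainable, and any fixed positive fraction of unequal weights suffices for it. In dimension two or more, such a fraction is also necessary.

The price enters the usual robustness bound additively.

**Corollary 1.** *Suppose a fraction $\psi$ of $\mathcal D$ is corrupt. Let the clean points have mean $\bar x$ and average distance $\sigma$ from $\bar x$. Let $\nu$ have price $\varepsilon$, and let an adversary inspect $\nu$ and add mass $b$. If $2\psi+b+\varepsilon<1$, every GM $z$ of the result satisfies*
$$\|z-\bar x\|\le\frac{2(1-\psi)\,\sigma}{1-2\psi-b-\varepsilon}.$$

### 2.1 Comparison with Prior Work

| Selection of $k$ points | Worst-case price |
|---|---|
| Uniform sampling, any $d$ [5] | $O(k^{-1/2})$ |
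| Via halfspace discrepancy, fixed $d$ [6] | $O(k^{-1/2-1/(2d)})$ |
| Evenly spaced order statistics, $d=1$ | at most $1/k$ |
| **Weighted, fixed $d$** | $\Theta(1/k)$ |
| **Weighted, $d\le k$** | $\Omega(\sqrt d/k)$ and $O(\sqrt{d\log\log k}/k)$ |
| **Equal weights, fixed $d\ge2$** | $\Omega(\sqrt{\log k}/k)$ and $O(\log k/k)$ |

**Coresets:** The closest result we know is the dimension-free sampling bound for (1) of Gnettner, Yeon and Kokoszka [5]. Theorem 2(a) shows that its order is optimal when $d\ge k$. The second row follows by writing $u$ as an average of halfspace signs.

Smaller coresets are known for *relative* error in $\Phi_\mu$ [7, 8], and stable coresets preserve relative comparisons of its values [9]. One remote outlier makes a relative guarantee vacuous near the clean data, so these do not control (1). Discrepancy methods give rates near $\sqrt d/k$ for continuous kernels of fixed bandwidth [10, 11]. Our kernel is discontinuous and acts at all scales.

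**Techniques:** Lemma 2 is akin to weak-type bounds for Schur multipliers [12] and dimension-free bounds for Riesz transforms [13, 14]. We expect that [13] and general discrepancy theorems would recover Theorem 1 up to powers of $\log k$. Such losses would hide the separation in Theorem 2(b).

Our proof of Lemma 2 is elementary. It tests against the weight $1/\|x-z\|$, a device used by Mayboroda and Maz'ya for the biharmonic equation [15]. Iterated partial coloring with chaining is standard [6, 16]. Theorem 2(b) adapts the orthogonal-step adversary for vector balancing on trees [17]. The added difficulty is that here the selector can send different fields to different branches.

## 3 Conclusion

In fixed dimension, pruning to $k$ weighted points is worth $\Theta(1/k)$ corruption. From dimension two on, insisting on equal weights costs an unbounded factor.

Two gaps remain: a factor $\sqrt{\log k}$ for equal weights, and a factor of at most $\sqrt{\log\log k}$ for weighted selection in growing dimension. Our upper bound is an existence result with large constants, and we do not claim a practical algorithm.

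# Supplementary Material

## 4 Complete Proofs

We identify $q\in\mathbb R^n$ with the measure $\sum_iq_i\delta_{x_i}$. Besides textbook analysis, we use two results.

- **Šidák's inequality** (see [16, Lemma 11]). The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Partial coloring** ([16, Theorem 6]). For each $\delta>0$ there is $C_\delta$ with the following property. Let $\mathcal K\subseteq\mathbb R^n$ be symmetric and convex, with Gaussian measure at least $e^{-n}$. Let $H$ be a subspace of dimension at least $\delta n$, and let $y\in[-1,1]^n$. Then for some $q\in C_\delta\mathcal K\cap H$, the point $y+q$ lies in $[-1,1]^n$ and has at least $\delta n/2$ entries equal to $\pm1$.

### 4.1 Intermediate Lemmas

**Lemma 1.** *Identity (1) holds.*

*Proof.* Let $\varepsilon$ be the supremum in (1), so that $\Phi_\nu-\Phi_\mu$ is $\varepsilon$-Lipschitz. If $z$ minimizes $\Phi_{\nu+\beta}$, it therefore minimizes $\Phi_{\mu+\beta}+\varepsilon\|\cdot-z\|$. Hence $\eta=\varepsilon\delta_z$ works.

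Conversely, fix $z\notin\mathcal D$, put $v=R_\nu(z)$, and take $\beta=\|v\|\delta_{z+v}$. Then $R_{\nu+\beta}(z)=0$, so $z$ is a GM of $\nu+\beta$. If $z$ also minimizes $\Phi_{\mu+\beta}+\Phi_\eta$, then $\|R_{\mu+\beta}(z)\|=\|R_\mu(z)-v\|$ is at most the Lipschitz constant of $\Phi_\eta$. That constant is at most the mass of $\eta$. ∎

In Lemmas 2–5, $X=\{x_1,\dots,x_n\}$ consists of $n\ge2$ distinct points. For $z\notin X$ and a unit vector $e$, put
$$w_{z,e}=\big(\langle e,u(z-x_i)\rangle\big)_{i\le n},\qquad\text{so that}\qquad\langle q,w_{z,e}\rangle=\langle e,R_q(z)\rangle.$$
These vectors can have norm $\sqrt n$. We show that on a large subspace they all have bounded norm. Set $\delta_0=78^{-2}$.

**Lemma 2.** *There is a subspace $H\perp\mathbf 1$ of dimension at least $\delta_0n$ whose orthogonal projection $P$ satisfies $\|Pw_{z,e}\|\le78$ for all $z,e$.*

*Proof.* **Setup.** By Schoenberg's theorem there is a map $v$ from $\mathbb R^d$ into a Hilbert space with $\|v(x)-v(y)\|^2=\|x-y\|$. Let $\rho_i=\min_{j\ne i}\|x_i-x_j\|$. For $f\in\mathbb R^n$, let $c=c(f)$ maximize $2\langle f,c\rangle-E(c)$ over $c\perp\mathbf 1$, where
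$$E(c)=\Big\|\sum_ic_iv(x_i)\Big\|^2+\sum_i\rho_ic_i^2.$$
Define the linear map $Tf=(\rho_ic_i)_i$. We will show that $\|Tw_{z,e}\|\le13$ and $\operatorname{tr}T\ge n/3$.

For $x\in\mathbb R^d$, let $\omega^x$ minimize $\|v(x)-\sum\omega_iv(x_i)\|^2+\sum\rho_i\omega_i^2$ subject to $\sum\omega_i=1$. Under this constraint the objective equals $\sum\omega_i\|x-x_i\|$ plus a term independent of $x$. So $\omega^x$ is an affine function of the bounded vector $(\|x-x_i\|-\|x-x_1\|)_i$, and
$$M:=\sup_{x\in\mathbb R^d,\ z\notin X}\|R_{\omega^x}(z)\|<\infty.$$

**An identity.** Fix $z\notin X$. Write $r_x=\|x-z\|$, $v_x=v(x)-v(z)$, and
$$K(x,y)=\langle v_x,v_y\rangle=\tfrac12\big(r_x+r_y-\|x-y\|\big).$$
The law of cosines gives
$$(r_x+r_y)K(x,y)-K(x,y)^2=\tfrac12\big(r_xr_y+\langle x-z,y-z\rangle\big).$$
Let $\xi$ be a signed measure with no atom at $z$ and total signed mass $\bar\xi$. Put $K\xi(x)=\sum_yK(x,y)\xi_y$. Multiplying by $\xi_x\xi_y/(r_xr_y)$ and summing gives
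$$2\sum_x\frac{\xi_x\,K\xi(x)}{r_x}=\frac{N_\xi^2}{2}+\|B_\xi\|^2, \tag{2}$$
where
$$N_\xi^2=\bar\xi^{\,2}+\|R_\xi(z)\|^2,\qquad B_\xi=\sum_x\frac{\xi_x}{r_x}\,v_x\otimes v_x.$$

Write $r_i=r_{x_i}$, $k_x=(K(x,x_i))_i$ and $G=(K(x_i,x_j))_{ij}+\operatorname{diag}(\rho)$. Take $f=w_{z,e}$ and $c=c(f)$. The optimality conditions are $f=Gc+\kappa\mathbf 1$ for some scalar $\kappa$, and $G\omega^x-k_x\in\mathbb R\mathbf 1$. Hence
$$\langle\omega^x,f\rangle=\kappa+\langle c,k_x\rangle,\qquad\langle\omega^z,f\rangle=\kappa. \tag{3}$$
Put $A=\sqrt{1+\kappa^2}$. We apply (2) to three measures.

**Step 1: a weighted bound.** Take $\xi_i=r_ic_i$. By symmetry of $K$, the left side of (2) is
$$2\sum_ir_ic_i(f_i-\kappa-\rho_ic_i)\le2AN_\xi-2\sum_i\rho_ir_ic_i^2.$$
Therefore
$$\sum_i\rho_ir_ic_i^2\le AN_\xi-N_\xi^2/4\le A^2. \tag{4}$$

**Step 2: a pointwise bound.** For $x\ne z$, put $a=G^{-1}k_x$ and $\xi=\delta_x-\sum a_i\delta_{x_i}$. Then $K\xi(x_i)=\rho_ia_i$ and $K\xi(x)=r_x-\langle a,k_x\rangle\le r_x$. The left side of (2) is at most $2-2\sum\rho_ia_i^2/r_i\le2$, so $N_\xi\le2$.

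Since $\langle c,k_x\rangle=\langle a,f-\kappa\mathbf 1\rangle$, equation (3) yields
$$\big|\langle e,u(z-x)\rangle-\langle\omega^x,f\rangle\big|=\big|\langle e,R_\xi(z)\rangle-\kappa\bar\xi\big|\le2A.$$
At $x=x_i$ the left side is $|\rho_ic_i|$. Using also $|\kappa|\le A$ for the case $x=z$, we obtain
$$|\rho_ic_i|\le2A\quad\text{for all }i,\qquad|\langle\omega^x,f\rangle|\le1+2A\quad\text{for all }x. \tag{5}$$

**Step 3: bounding $A$.** Take $\xi=\omega=\omega^z$. Then $G\omega=t\mathbf 1$, where $t=\langle\omega,G\omega\rangle>0$. Put $\ell_i=K\omega(x_i)=t-\rho_i\omega_i$. Since $\Phi_\omega$ is $M$-Lipschitz,
$$\ell_i=\tfrac12\big(r_i+\Phi_\omega(z)-\Phi_\omega(x_i)\big)\le\tfrac{1+M}2\,r_i.$$
Let $J=\sum\omega_i\ell_i/r_i$ and $y=\sum\omega_iv_{x_i}$. Both $\|y\|^2$ and $\sum\rho_i\omega_i^2$ are at most $t$, so
$$t\|B_\omega\|\ge\langle B_\omega,y\otimes y\rangle=\sum_i\frac{\omega_i\ell_i^2}{r_i}=tJ-\sum_i\rho_i\omega_i^2\frac{\ell_i}{r_i}\ge t\Big(J-\frac{1+M}2\Big).$$
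Now (2) gives
$$N_\omega^2/2=2J-\|B_\omega\|^2\le2\|B_\omega\|-\|B_\omega\|^2+1+M\le2+M.$$
By (3), $A^2\le N_\omega^2\le4+2M$. Taking the supremum over $x,z,e$ in (5) gives $M\le1+2\sqrt{4+2M}$. Hence $M<12$ and $A^2<28$.

**Step 4: the subspace.** By the triangle inequality, at most one index has $r_i<\rho_i/2$. Use (5) for that index and (4) for the others:
$$\|Tw_{z,e}\|^2\le4A^2+2A^2<13^2.$$
The coordinate vector $\mathbf 1_i$ is the limit of $\frac12(w_{x_i+te,e}-w_{x_i-te,e})$ as $t\downarrow0$. So $\|T\mathbf 1_i\|\le13$, and $\|T\|_{\rm HS}\le13\sqrt n$.

If $x_j$ is a nearest neighbor of $x_i$, then $E(\mathbf 1_i-\mathbf 1_j)=2\rho_i+\rho_j\le3\rho_i$. Thus
$$T_{ii}=\rho_i\max_{c\perp\mathbf 1}\big(2c_i-E(c)\big)\ge\frac{\rho_i}{E(\mathbf 1_i-\mathbf 1_j)}\ge\frac13.$$
Let $H$ be the span of the right singular vectors of $T$ with singular value at least $1/6$. The trace is at most the sum of the singular values, so
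$$n/3\le n/6+13\sqrt{n\dim H}.$$
Hence $\dim H\ge\delta_0n$. Finally, $\|Pf\|\le6\|Tf\|$ for all $f$, and $H\perp\mathbf 1$ because $T\mathbf 1=0$. ∎

For Lemmas 3–5 we may assume that $d\ge3$ is odd, by adding at most two coordinates. Let $U(z)$ be the linear map $e\mapsto Pw_{z,e}$, measured in operator norm. Put
$$h(z)=\operatorname{dist}(z,X),\qquad\Lambda=\min\{d^2,\log 2n\}.$$
We write $C_d$ for any quantity bounded by $d^{Cd}$.

**Lemma 3.** *Let $\theta$ be a unit vector.*

*(a) For $z\notin X$, $\ \|\partial_\theta U(z)\|\le C\Lambda/h(z)$.*

*(b) If no point of $X$ satisfies $a<\|x-y\|<b$, then for $4a\le t\le b/4$,*
$$\|t\,\partial_tU(y+t\theta)\|\le C_d\,(a/t+t/b).$$

*Proof.* Put $m=(d+1)/2$. In odd dimensions $\Delta^m\|x\|$ is $\gamma_d$ times the Dirac mass at the origin, where $|\gamma_d|=2^d\pi^{m-1}(m-1)!\ge1$.

(a) Fix unit vectors $q\in H$ and $e$, and let $g=\langle e,R_q\rangle$ and $h=h(z)$. Off $X$ we have $|g|\le78$ and $\Delta^mg=0$. By Pizzetti's mean value formula, the average of $\partial_\theta g$ over the ball $B(z,t)$, for $t<h$, is an even polynomial $p(t)$ of degree at most $d-1$, with $p(0)=\partial_\theta g(z)$. The divergence theorem gives $|tp(t)|\le78d$. Bernstein's inequality for $tp(t)$ on $[-h,h]$ then gives $|\partial_\theta g(z)|\le78d^2/h$.

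For the other bound, write $\|z+t\theta-x_i\|^2=r^2(1-t/\zeta)(1-t/\bar\zeta)$, where $|\zeta|=r\ge h$. This shows that $t\mapsto g(z+t\theta)$ extends holomorphically to $|t|\le h/2$, with modulus at most $3\|q\|_1\le3\sqrt n$. Its Taylor polynomial of degree $\lceil\log_2(3\sqrt n)\rceil$ is therefore bounded by $79$ on $[-h/4,h/4]$. Bernstein's inequality gives $|\partial_\theta g(z)|\le C\log(2n)/h$.

(b) Every smooth, compactly supported $F$ satisfies
$$F(x)=-\gamma_d^{-1}\int\big\langle u(z-x),\nabla\Delta^{m-1}F(z)\big\rangle\,dz.$$
By Lemma 2,
$$\|P(F|_X)\|\le78\,\|\nabla\Delta^{m-1}F\|_{L^1}. \tag{6}$$
Translate and scale so that $y=0$ and $t=1$. We must bound $\|P(\varphi|_X)\|$, where $\varphi(x)=\partial_t\langle e,u(t\theta-x)\rangle|_{t=1}$. We have $\varphi(0)=0$, and $|\partial^\alpha\varphi(x)|\le C_d\|x-\theta\|^{-1-|\alpha|}$ for $|\alpha|\le d$.

Take a smooth cutoff $\chi$ that equals $1$ on $B(0,1)$, vanishes outside $B(0,2)$, and has derivatives of order at most $d$ bounded by $C_d$. For large $L$, the function
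$$F(x)=\varphi(x)\big[\chi(x/a)+\chi(x/L)-\chi(2x/b)\big]$$
is smooth, compactly supported, and equal to $\varphi$ on $X$. Its derivatives of order $d$ are at most $C_da^{1-d}$ on $B(0,2a)$ and at most $C_d\|x\|^{-1-d}$ outside $B(0,b/2)$. They vanish in between. So the right side of (6) is at most $C_d(a+1/b)$. ∎

The next bound is linear in $n$, whatever the spread of $X$. This is what removes all logarithms in fixed dimension.

**Lemma 4.** *For $0<\eta\le1$, the set $V=\{Pw_{z,e}\}$ has an $\eta$-net of size at most $n(C\Lambda/\eta)^{3d}$.*

*Proof.* Order $X$ by farthest-point traversal. Put $\tau_1=\infty$ and $\tau_i=\operatorname{dist}(x_i,\{x_1,\dots,x_{i-1}\})$. For each $r>0$, the points with $\tau_i\ge r$ are $r$-separated, and every point of $X$ is at distance less than $r$ from one of them.

**Counting scales.** Let $J_i$ be the set of integers $j$ such that $2^j\le\tau_i$ and some $y\in X$ has $2^j\le\|y-x_i\|<2^{j+1}$. Each $J_i$ is nonempty, and it contains $\lfloor\log_2\tau_i\rfloor$ when $i\ge2$.

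Given such $i,j,y$, choose $x_l$ with $\tau_l\ge2^{j-1}$ and $\|x_l-y\|<2^{j-1}$. Then $l\ne i$ and $\|x_i-x_l\|<2^{j+2}$. So $o=\max\{i,l\}$ satisfies $2^{j-1}\le\tau_o<2^{j+2}$. Given $o$, there are at most three choices of $j$. There are then at most $9^d$ choices of $i$, by packing. Hence $\sum_i|J_i|\le3\cdot9^dn$.

**Skipping empty scales.** Let $N=\lceil\log_2(C_d/\eta)\rceil+3$, with $C_d\ge1$ from Lemma 3(b). Call a radius $t$ *marked for $i$* if $|\log_2t-j|\le N$ for some $j\in J_i$. Let $Z$ be the set of points $x_i+t\theta$ with $t$ marked for $i$ and $h(x_i+t\theta)\ge t/2$. We claim that every $U(z)$ is within $\eta$ of $U(Z)$.

Given $z$, choose $x_i$ with $\tau_i\ge h(z)$ that lies within $h(z)$ of a nearest data point to $z$. Then $z=x_i+t\theta$ with $t<2h(z)\le2\tau_i$. If $t$ is marked, then $z\in Z$.

Otherwise, let $j^-<\log_2t<j^+$ be consecutive elements of $J_i\cup\{\pm\infty\}$. If $i\ge2$, then $j^+$ is finite, because $t<2\tau_i$. So in all cases the open annulus around $x_i$ with radii $2^{j^-+1}$ and $2^{j^+}$ contains no data. Integrate Lemma 3(b), taking a limit if an endpoint is infinite. It shows that $U(x_i+t'\theta)$ varies by at most $3C_d2^{-N}\le\eta$ over
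$$j^-+N\le\log_2t'\le j^+-N.$$
This range contains $\log_2t$ and has a finite endpoint, which gives a point of $Z$. The claim follows.

**Covering $Z$.** The set $Z$ is covered by at most $2N\sum_i|J_i|$ sets of the form
$$\{z:\ 2^l\le\|z-x_i\|\le2^{l+1},\ h(z)\ge2^{l-1}\}.$$
By Lemma 3(a), the image of each under $U$ has an $\eta$-net of size $(C\Lambda/\eta)^d$. A net for $e$ costs a further factor $(C/\eta)^d$. Since $N\le(C/\eta)^d$, rescaling $\eta$ finishes the proof. ∎

**Lemma 5.** *For every $p\in[0,\lambda]^n$ there is $p'\in[0,\lambda]^n$ with the same sum, with at least $\delta_0n/2$ entries in $\{0,\lambda\}$, and with $\sup_{z\notin X}\|R_{p'-p}(z)\|\le C\lambda\Gamma(n)$.*

*Proof.* For $j\ge0$ take a $2^{-j}$-net $V_j\subseteq V$ from Lemma 4, and put $V_{-1}=\{0\}$. Link each point of $V_j$ to a nearest point of $V_{j-1}$. The difference vector $y$ of such a link has $\|y\|\le78\cdot2^{-j}$. For each link, impose the slab constraint
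$$|\langle q,y\rangle|\le t_j\|y\|,\qquad t_j=C\sqrt{d\,(j+\log2\Lambda)}.$$
For large $C$ we have $2e^{-t_j^2/2}\le1/2$ and $\sum_j2|V_j|e^{-t_j^2/2}\le n/2$. By Šidák's inequality, the intersection $\mathcal K$ of these slabs has Gaussian measure at least $e^{-n}$.

Summing along chains, every $q\in\mathcal K\cap H$ satisfies
$$|\langle q,w_{z,e}\rangle|=|\langle q,Pw_{z,e}\rangle|\le78\sum_j2^{-j}t_j\le C\Gamma(n).$$
Apply partial coloring with starting point $2p/\lambda-\mathbf 1$, and set $p'=p+\lambda q/2$. The sum is preserved because $H\perp\mathbf 1$. ∎

### 4.2 Proof of Theorem 1

Start from $p_i=1/n$, and suppose that $m>s$ weights are fractional. The total weight is a multiple of $1/k$, so $m\ge2$. If two fractional weights sit at the same location, transfer mass between them until one reaches $0$ or $1/k$. This does not change the measure.

Otherwise put $\lambda=\min\{1/k,\ 8/(\delta_0m)\}$. At most $\delta_0m/8$ fractional weights exceed $\lambda$, so at least $\max\{2,m/2\}$ do not. Apply Lemma 5 to the latter. At least $\delta_0m/4$ of them end in $\{0,\lambda\}$.

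- If $\lambda=1/k$, none of these is fractional any more.
- If $\lambda<1/k$, at most $1/\lambda=\delta_0m/8$ of them equal $\lambda$, and the rest vanish.

In both cases $m$ shrinks by a factor $1-\delta_0/8$, and the rank function changes by at most $C\Gamma(m)/\max\{k,m\}$.

For $m\ge k$ we have $\Gamma(m)\le C\Gamma(k)\sqrt{m/k}$. So the rounds with $m>k$ contribute a geometric series with sum $O(\Gamma(k)/k)$. There are $O(\log(2+k/(s+1)))$ rounds with $s<m\le k$, and each contributes $O(\Gamma(k)/k)$. Identity (1) completes the proof. ∎

### 4.3 Proof of Theorem 2

**Part (a).** We may assume $d\le k$, by using fewer coordinates. Take $\lceil2k/d\rceil$ distinct centers. Around each center $y$ place the points $y+\tau e_1,\dots,y+\tau e_d$. Then $2k\le n\le3k$.

Let $q_i=\nu_i-1/n$. At least half of the points have $\nu_i=0$, so the same holds within some cluster. Let $y$ be its center, let $q'\in\mathbb R^d$ be the restriction of $q$ to it, and let $F$ be the contribution of the other clusters to $R_q(y)$. As $\tau\to0$, uniformly in $\nu$,
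$$R_q(y)=F-q',\qquad\tfrac12\big[R_q(y+\sqrt\tau e_1)+R_q(y-\sqrt\tau e_1)\big]=F+o(1).$$
So twice the price is at least $\|q'\|-o(1)\ge\sqrt{d/2}/(3k)-o(1)$. Take $\tau$ small.

**Part (b).** Fix an integer $A\ge1$. For a finite set $Y\subset\mathbb R^2$, let $\mathcal F(Y)$ consist of the pairs $(F,Q)\in\mathbb R^2\times\mathbb Z$ for which there are signs $\sigma_y=\pm1$ with
$$\sum_y\sigma_y=Q,\qquad\Big\|F+\sum_y\sigma_yu(z-y)\Big\|\le A\quad\text{for all }z\notin Y.$$
Here $F=(F_1,F_2)$ represents the field of faraway points. The set $\mathcal F(Y)$ is symmetric under negation, and $Q\equiv|Y|\pmod2$. Letting $z\to\infty$ in opposite directions gives $\|F\|\le A$. Rotating $Y$ rotates $F$.

We construct a set with $\mathcal F(Y)=\emptyset$ and $|Y|\le16^{64A^2}$.

**Joins.** The *join* of $Y_1$ and $Y_2$ is $(-e_1+\tau Y_1)\cup(e_1+\tau Y_2)$. Take feasible pairs for the join along a sequence $\tau\to0$. Pass to a subsequence on which the signs are fixed and the pairs converge to $(F,Q)$. Evaluating the field at $\mp e_1+\tau z$ shows that
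$$Q=Q_1+Q_2,\qquad(F-Q_2e_1,Q_1)\in\mathcal F(Y_1),\qquad(F+Q_1e_1,Q_2)\in\mathcal F(Y_2). \tag{7}$$
Consequently, any strict linear inequality in $(F,Q)$ implied by (7) holds for the join once $\tau$ is small. We always choose such a $\tau$.

Say that $Y$ has *height below $b$* if $F_2<b$ on $\mathcal F(Y)$. Joining $Y$ with a single point preserves this property, so sets of both parities are available. Put $a=1/(8A)$ and $\gamma=\sqrt{1-a^2}$. Three joins lower the height.

*Join 1: introduce $Q$.* Rotate two sets of height below $b$ so that $-aF_1+\gamma F_2<b$ on $\mathcal F(Y_1)$ and $aF_1+\gamma F_2<b$ on $\mathcal F(Y_2)$. Substituting (7) and averaging, their join satisfies
$$\gamma F_2+\tfrac a2Q<b.$$
This join can be given either parity.

*Join 2: gain from parity.* Join an even and an odd set from the previous step. Then $Q_1\ne Q_2$, so $\max\{Q_1,Q_2\}\ge(Q+1)/2$. The result satisfies
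$$\gamma F_2+\tfrac a4Q<b-\tfrac a4.$$

*Join 3: eliminate $Q$.* Put $\gamma'=\sqrt{\gamma^2-a^2/16}\ge1-a^2$. Rotate two copies of the last set so that the coefficient vector $(0,\gamma)$ becomes $(a/4,\gamma')$ for $Y_1$ and $(-a/4,\gamma')$ for $Y_2$. By (7), both
$$\tfrac a4(F_1-Q_2)+\gamma'F_2+\tfrac a4Q_1\qquad\text{and}\qquad-\tfrac a4(F_1+Q_1)+\gamma'F_2+\tfrac a4Q_2$$
are less than $b-a/4$. Their average is $\gamma'F_2$. Since $F_2\le A$, the join satisfies
$$F_2<b-\frac a4+a^2A=b-\frac1{64A}.$$

The new set has at most $8(|Y|+1)\le16|Y|$ points. A single point has height below $A$. After $64A^2$ rounds we obtain a set $Y$ of height below $0$. By symmetry, $\mathcal F(Y)=\emptyset$.

**The dataset.** Choose the largest integer $A$ with $(s+1)16^{64A^2}\le2k$. Place $s+1$ copies of $\tau Y$ at distinct centers, and add points at other fixed locations to reach $2k$ in total.

For a $(k,s)$-selection $\nu$, the measure $2k(\nu-\mu)$ has entries in $[-1,1]$. On at least one copy, all of its entries are $\pm1$. Suppose that selections of price at most $A/(2k)$ existed along a sequence $\tau\to0$. Pass to a subsequence on which this copy and its signs are fixed and the other weights converge. Rescaling around the copy then produces an element of $\mathcal F(Y)$, a contradiction.

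So for small $\tau$, every $(k,s)$-selection has price greater than
$$\frac A{2k}\ge\frac{c_0}k\sqrt{\log\frac k{s+1}}.\qquad∎$$

### 4.4 Proof of Corollary 1

By Definition 1, $z$ is a GM of the clean points, which have total mass $1-\psi$, together with other mass at most $\psi+b+\varepsilon$. Put $t=\|z-\bar x\|$. Comparing the objective at $z$ and at $\bar x$, the triangle inequality gives
$$0\ge(1-\psi)(t-2\sigma)-(\psi+b+\varepsilon)\,t.$$
Rearranging proves the claim. ∎
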